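\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Et}{\E_\theta}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title[Hawkes processes observed on a budget]{Optimal observation of an interacting system of Hawkes processes under a budget constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

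\begin{abstract}
We consider $N$ individuals whose actions form a subcritical system of Hawkes processes on a hidden directed Erd\H{o}s--R\'enyi graph with parameter $p$. The baseline rate and the memory kernel are unknown. The statistician decides who is watched and when. Only the total watching time $B$, summed over the individuals, is limited. We ask how this budget should be spent in order to estimate $p$. For bounded kernels supported in a given interval, we show that the best possible precision is of order $\sqrt{N/B}+1/N$, with no logarithmic loss. It is attained by watching everybody briefly and a few individuals for a long time. In particular, $p$ can be estimated as soon as $B\gg N$, whereas the published estimators need $B\gg N^{4/3}$ and never do better than $N^{-1/2}$. The lower bound is proved in the Hawkes model itself, for every measurable observation schedule. Up to an arbitrarily small power of $N$, it also holds for sequential schedules of duration $O(N^2)$.
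\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Hawkes processes \cite{H} describe populations in which each action makes further actions more likely. Recording a large population is expensive, and the experimenter has to trade the number of recorded individuals against the length of the recording. In neuroscience, Soudry et al.\ \cite{S} and Mishchenko \cite{M} studied ``shotgun'' designs, in which the recorded subset changes with time, in order to estimate a connectivity matrix.

For Hawkes processes on a dense random graph, Delattre and Fournier \cite{DF} showed how to estimate the edge probability from the whole population. Liu \cite{L} did so from a fixed subsample, and central limit theorems for that estimator were proved by Liu \cite{L2} and Liu, Xu and Zhang \cite{LXZ}. Chevallier, L\"ocherbach and Ost \cite{CLO} treated a related model of binary chains. In these works the observation window is imposed, and optimality is discussed through simplified models. Here we let the statistician choose the window.

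\subsection{Model}
The number of actions of individual $i\in[N]:=\{1,\dots,N\}$ up to time $t$ is $Z^i_t$. This individual acts spontaneously at rate $\mu$. If $\theta_{ij}=1$, an action of $j$ at time $s$ adds $\phi(t-s)/N$ to the rate of $i$ at each time $t>s$. The $\theta_{ij}$ are independent Bernoulli($p$) variables and are not observed. We put $\Lambda=\int_0^\infty\phi$ and work in the subcritical case $\Lambda p<1$. Each individual then acts at a rate of order one, so the total watching time is comparable to the number of recorded actions.

\begin{remark}\label{known}
When $K$ individuals are watched for a time $t$, the estimator of \cite[Section 2.3]{L} has precision
\begin{equation}\label{liurate}
\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t},
\end{equation}
up to a small power of $t$ in the last term. By \cite{LXZ}, each of the three terms is really present. The case $K=N$ is that of \cite{DF}.
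\end{remark}

\subsection{Main goals}
The cost of the observation in Remark \ref{known} is $B=Kt$. For a given $B$, the smallest value of \eqref{liurate} is of order
\begin{equation}\label{oldrate}
\frac N{B^{3/4}}+\frac1{\sqrt N}.
\end{equation}
But the three terms of \eqref{liurate} favour windows of different shapes, and nothing forces the window to be a rectangle. We therefore ask: \emph{what is the best precision on $p$ that can be obtained from a subset of $[N]\times[0,\infty)$ of size $B$, and which subset should be used?}

The answer is $\sqrt{N/B}+1/N$. For $B\gg N$, this is of smaller order than \eqref{oldrate} unless $B$ is of order $N^2$. The same law $\sqrt{N/B}$ holds from $B\asymp N$, where estimation becomes possible, to $B\asymp N^3$, where one does as well as if the graph were revealed.

\section{Main results}

\subsection{Setting}
Given $\theta=(\theta_{ij})_{i,j\in[N]}$, the counting processes $Z^1,\dots,Z^N$ start from $0$, have no common jumps, and have intensities
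\begin{equation}\label{system}
\lambda^i_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{t-}\phi(t-s)\,dZ^j_s ,
\end{equation}
see \cite[Proposition 1]{DF}. We identify $Z$ with the set of pairs $(i,t)$ such that $Z^i$ jumps at $t$. The space $[N]\times\R$ carries the product of counting measure and Lebesgue measure, denoted by $|\cdot|$.

A \emph{design with budget $B$} is a Borel set $W\subset[N]\times[0,\infty)$ with $|W|\le B$. The statistician sees the \emph{record} $Z\cap W$. We write $W_i=\{t:(i,t)\in W\}$.

In a \emph{sequential design with budget $B$}, the indicator $\one_W(i,t)$ is a measurable function of $(i,t)$ and of the actions recorded during $[0,t)$, and $|W|\le B$ for every possible record.

\subsection{Assumptions}
We fix $\kappa\in(0,1/4]$ once and for all. For $q\ge2$, we consider the condition
\begin{equation}\tag{$H(q)$}
\mu\in[\kappa,\kappa^{-1}],\quad p,\ \Lambda p\in[\kappa,1-\kappa],\quad 0\le\phi\le\kappa^{-1},\quad \int_0^\infty s^q\phi(s)ds\le\kappa^{-1}.
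\end{equation}
Throughout the paper,
$$
\psi=p\phi,\qquad a=\Lambda p=\int_0^\infty\psi,\qquad m_\infty=\frac\mu{1-a},\qquad b=1-\frac\kappa2 .
$$

\subsection{The upper bound}
Let $B\ge3N$, and let $A\ge1$ be a tuning parameter. We set $t_0=N^2$ and
$$
\Delta=\Big\lfloor\sqrt{B/(3N)}\Big\rfloor\wedge N,\qquad K=\Delta^2\wedge N,\qquad k=\lfloor\Delta^2/N\rfloor,\qquad r=\frac{\sqrt A}\Delta .
$$
Our design is the staircase
$$
W^\star=\big([N]\times(t_0,t_0+\Delta^2]\big)\cup\big([K]\times(t_0,t_0+N]\big)\cup\big([k]\times(t_0,t_0+N^2]\big).
$$
Its size is at most $3N\Delta^2\le B$. Let $\bar Z=N^{-1}\sum_iZ^i$ and $I_l=(t_0+(l-1)\Delta,t_0+l\Delta]$. We use four statistics:
\begin{gather*}
\hat m=\frac{\bar Z_{t_0+\Delta^2}-\bar Z_{t_0}}{\Delta^2},\qquad
\cV=\frac1{KN}\sum_{i=1}^K\big(Z^i_{t_0+N}-Z^i_{t_0}-N\hat m\big)^2-\hat m,\\
\cX=\int_\R\frac{\hat m\,\cK_A(\omega)}{\hat S(\omega)\vee(\hat m/8)}\,d\omega,\qquad
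\Gamma(\omega)=\frac1k\sum_{i=1}^k\exp\Big(\ii\omega\frac{Z^i_{t_0+N^2}-Z^i_{t_0}}N\Big),
\end{gather*}
where
$$
\hat S(\omega)=\frac N{\Delta^2}\sum_{l=1}^\Delta\Big|\int_{I_l}e^{\ii\omega s}(d\bar Z_s-\hat m\,ds)\Big|^2,\qquad
\cK_A(\omega)=\frac{\cos A\omega-\cos2A\omega}{\pi A\omega^2}.
$$
A quotient with vanishing denominator is taken to be $0$. Next, we put
$$
\hat a=1-\sqrt{\cX\vee0},\quad
\tilde p=\frac{\hat a^2\hat m^2}{\cV+\hat a^2\hat m^2},\quad
\tilde\omega=\frac{2\pi\tilde p}{\hat a\hat m},\quad
\mathcal C=\frac1{N\cV}\,\mathrm{Re}\,\frac{\Gamma'(\tilde\omega)}{\Gamma(\tilde\omega)}.
$$
Let $\mathcal C^\flat$ be the point of $[-\frac1{Nr},\frac1{Nr}]$ closest to $\mathcal C$. Our estimator $\hat p$ is the point of $[0,1]$ closest to $\tilde p+\hat a\hat m\,\mathcal C^\flat/(2\pi)$.

\begin{theorem}\label{upper}
For each $\varepsilon\in(0,1)$ there is $C<\infty$, depending only on $\varepsilon$ and $\kappa$, with the following property. If $N\ge1$, $B\ge3N$, $A\ge1$, if $H(2)$ holds and if $\int_A^\infty\phi\le r/\kappa$, then
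$$
\PP\big(|\hat p-p|\ge Cr\big)\le\varepsilon .
$$
\end{theorem}

\begin{remark}
Note that $1/\Delta\asymp\sqrt{N/B}+1/N$. There are two cases of interest.

$\bullet$ If $\phi$ vanishes outside a fixed interval $[0,A]$, the rate is $\sqrt{N/B}+1/N$.

$\bullet$ Under $H(q)$ we may take $A=\Delta^{2/(2q+1)}$. The rate is then $(\sqrt{N/B}+1/N)^{2q/(2q+1)}$.

In both cases $\hat p$ is consistent as soon as $N\to\infty$ and $B/N\to\infty$.
\end{remark}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Let $\varepsilon\in(0,1)$, $q\ge2$ and $L\ge1$. There are $c>0$ and $N_0$, depending only on $\varepsilon,\kappa,q,L$, such that the following holds for all $N\ge N_0$ and $B>0$.

(i) If $(\mu,\phi,p)$ satisfies $H(2)$, there are $p'$ and $\phi'\in\{\phi,\,p\phi/p'\}$ such that
\begin{equation}\label{sep}
c\min\Big\{1,\sqrt{\frac NB}+\frac1N\Big\}\le p'-p\le\frac\kappa4
\end{equation}
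and such that, for every design with budget $B$, the laws of the record under $(\mu,\phi,p)$ and $(\mu,\phi',p')$ are at total variation distance at most $\varepsilon$.

(ii) Under $H(q)$, the same is true for all sequential designs with budget $B$ contained in $[N]\times[0,LN^2]$, with $\sqrt{N/B}$ replaced in \eqref{sep} by $\sqrt{N/B}\,(B/N^3)^{1/q}$.
\end{theorem}

\begin{cor}\label{minimax}
Fix $A\ge1$. Let $\mathcal H_A$ be the set of parameters satisfying $H(2)$ for which $\phi$ vanishes outside $[0,A]$. Let $\mathcal R(N,B)$ be the infimum of the $\rho>0$ for which some design with budget $B$ and some estimator $\check p$ achieve $\sup_{\mathcal H_A}\PP(|\check p-p|>\rho)\le1/4$. There are $0<c<C$ and $N_0$, depending only on $\kappa$ and $A$, such that for $N\ge N_0$ and $B\ge3N$,
$$
c\Big(\sqrt{\frac NB}+\frac1N\Big)\le\mathcal R(N,B)\le C\Big(\sqrt{\frac NB}+\frac1N\Big).
$$
\end{cor}

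\begin{remark}
Theorem \ref{lower} applies even if $\mu$ and the shape of $\phi$ are known. The alternative does not depend on the design, so independently randomized designs, such as shotgun designs, are covered too. Part (i) puts no restriction on the duration of the experiment. The horizon in part (ii) includes that of $W^\star$, which is $2N^2$. We do not know whether the factor $(B/N^3)^{1/q}$ or the bound on the horizon can be removed from (ii), and we do not treat the supercritical case.
\end{remark}

\section{On the choice of the design}

This section is informal, and the proofs do not rely on it. Let $d_i=\sum_j\theta_{ij}$. The long-run rate of individual $i$ is close to $\mu+\Lambda m_\infty d_i/N$.

\subsection{The three blocks}
The total activity resembles a one-dimensional Hawkes process with kernel $\psi$. Its normalized spectral density is close to
\begin{equation}\label{defS}
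S(\omega)=\frac{m_\infty}{|1-\hat\psi(\omega)|^2},\qquad\hat\psi(\omega)=\int_0^\infty e^{\ii\omega s}\psi(s)ds .
\end{equation}
So the first block gives $a$ with precision $1/\Delta$. The temporal variance of \cite{DF,L} estimates $S(0)$ directly, at the price of a small loss. We avoid the loss by noting that $1/S$ is the Fourier transform of a measure on $[-A,A]$ when $\psi$ lives on $[0,A]$. Hence $1/S(0)=\int\cK_A/S$, an average over many frequencies. Working with $1/S$ goes back to Cleveland \cite{Cl}, and $\cK_A$ is a flat-top kernel as in \cite{PR}.

The rates differ by about $N^{-1/2}$ from one individual to another, which takes a time $N$ to see. The second block gives their variance with relative precision $K^{-1/2}$. This is the spatial variance of \cite{DF,L}, and $\tilde p$ is their formula for $p$. It has the right precision as long as $B\le N^2$. For larger budgets we run out of individuals.

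The third block uses the fact that $d_i$ is an integer. After a time $N^2$, the empirical rates multiplied by $N$ lie on a lattice of step about $\Lambda m_\infty$, blurred by a noise of order one. They spread over $\sqrt N$ lattice sites, so a relative error $N^{-1/2}$ on the step already spoils the alignment. Thus $k$ individuals give the step with precision $(Nk)^{-1/2}\asymp1/\Delta$. Each of them costs $N$ times more than in the second block and is $N$ times more informative. Looking for a hidden unit in this way is the idea of quantal analysis \cite{dCK}, and $\Gamma$ is a version of Kendall's quantogram \cite{Ke}. The correction $\mathcal C$ is one Newton step towards a peak of $\log|\Gamma|$.

\subsection{Why one cannot do better}
Replacing $p$ by $p+\delta$, with $p\phi$ fixed, should move the intensities by about $\delta/\sqrt N$. If only the watched time mattered, the information would be $B\delta^2/N$. There are two difficulties. First, the record has no tractable likelihood, and revealing the hidden actions gives away too much. Second, the graph has to change by whole edges. We deal with the first by moving the score from the hidden region to the watched one. We deal with the second by deleting edges at random places.

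\section{Optimal rates in the Hawkes model}

We prove Theorem \ref{lower}. The notation introduced here is local to this section.

In case (i), we set $q=2$, $L=1$ and $B_*=B\vee N$. The total variation distance between the records is the supremum over $T$ of that between their restrictions to $[0,T]$. So we may assume that $W\subset[N]\times[0,T]$ and $|W|>0$. We set $V=W$.

In case (ii), we set $T=LN^2$, $B_*=\big(B(N^3/B)^{2/q}\big)\vee N$ and $V=[N]\times[0,T]$.

In both cases $V$ is deterministic, and we call $j\in[N]$ \emph{light} if $|V_j|\le LN^2$. We fix a measurable function $F$ of the record with $|F|\le1$, and regard it as a function of $Z$. Constants depend on $\kappa,q,L$ but not otherwise on $T$, and $N$ is large. We write $\|\cdot\|_\beta$ for the $L^\beta$ norm of a random variable and $|\cdot|_2$ for the Euclidean norm.

\subsection{Some auxiliary models}
Let $m$ be the bounded solution of $m=\mu+\psi*m$ on $[0,\infty)$, and let $y=\psi*m$. Then $0\le y\le m\le m_\infty$. Consider $\sigma\in\R^N$ and measurable functions $w_{ij}$ on $[0,T]$. We call $(\sigma,w)$ \emph{admissible} if, for all $i,j,s$,
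$$
0\le w_{ij}(s)\le\frac1{Np},\qquad\sum_jw_{ij}(s)\le1+N^{-1/4},\qquad|\sigma_i|\le N^{-1/4},\qquad|\sigma|_2\le C_0 .
$$
The constant $C_0=C_0(\kappa)$ is chosen in Subsection \ref{concl}. The admissible pairs form a convex set. Let $\PP_{\sigma,w}$ be the law of the point process on $[N]\times[0,T]$ with intensities
\begin{equation}\label{aux}
\lambda^i_u=m_u+\sigma_iy_u+\sum_j\int_0^{u-}w_{ij}(s)\psi(u-s)\,(dZ^j_s-m_sds),
\end{equation}
and let $f(\sigma,w)=\E_{\sigma,w}[F]$. Given its graph $\theta'$, with row sums $d'_i$, the system \eqref{system} with parameters $(\mu,p\phi/p',p')$ is the special case
\begin{equation}\label{special}
\sigma_i=\frac{d'_i}{Np'}-1,\qquad w=\frac{\theta'}{Np'} .
\end{equation}

For an admissible pair, $\lambda^i_u\ge\mu-2N^{-1/4}m_\infty\ge\mu/2$. The number $\#Z$ of points is dominated by a linear birth process with immigration, so it has moments of all orders. We work with the canonical filtration $(\cF_u)$. For predictable $h$, we set
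$$
dM^i_u=dZ^i_u-\lambda^i_udu,\qquad I(h)=\sum_i\int_0^T\frac{h^i_u}{\lambda^i_u}\,dM^i_u .
$$
By \cite{J}, the density of $\PP_{\sigma,w}$ with respect to the unit Poisson process is
$$
\mathcal L(Z)=\prod_{(i,u)\in Z}\lambda^i_u\ \exp\Big(\sum_i\int_0^T(1-\lambda^i_u)du\Big).
$$
The intensities \eqref{aux} are affine in $(\sigma,w)$. Let $(\sigma^t,w^t)_{t\in[0,1]}$ be a segment of admissible pairs, and let $h$ be the intensity at $t=1$ minus the intensity at $t=0$. Differentiating $\mathcal L$ in $t$ and using Fubini's theorem, we get
\begin{equation}\label{segment}
f(\sigma^1,w^1)-f(\sigma^0,w^0)=\int_0^1\E_{\sigma^t,w^t}[F\,I(h)]\,dt .
\end{equation}

\begin{lemma}\label{moments}
Let $(\sigma,w)$ be admissible and $\beta\ge2$. The following holds under $\PP_{\sigma,w}$.

(i) $\|\lambda^i_u-m_u\|_\beta\le C_\beta(|\sigma_i|+N^{-1/2})$.

(ii) If $g$ is predictable and $\|g^j_s\|_{2\beta}\le\bar g(j,s)$, then
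$$
\Big\|\sum_j\int_0^Tg^j_sdM^j_s\Big\|_\beta\le C_\beta\big(\|\bar g\|_{L^2([N]\times[0,T])}+\|\bar g\|_{L^\beta([N]\times[0,T])}\big).
$$

(iii) If $v_j(s)$ is deterministic and $|v_j(s)|\le\bar v_j$, then
$$
\Big\|\sum_j\int_0^{u-}v_j(s)\psi(u-s)(dZ^j_s-m_sds)\Big\|_\beta\le C_\beta|\bar v|_2 .
$$

(iv) Let $g$ be predictable and vanish on $[0,s]$. Assume that $-1<g^i_u/\lambda^i_u\le1$ and that $\sum_i\int_0^T(g^i_u)^2du\le\Theta$ for a constant $\Theta$. Then
$$
\cE_u(g)=\prod_{(i,v)\in Z,\ v\le u}\Big(1+\frac{g^i_v}{\lambda^i_v}\Big)\exp\Big(-\sum_i\int_0^ug^i_vdv\Big)
$$
is a martingale, $\cE_T(g)=1+I(\cE_-(g)g)$, and $\E[\cE_u(g)^\beta\mid\cF_s]\le e^{C_\beta\Theta}$.
\end{lemma}

\begin{proof}
Represent $Z$ by thinning Poisson measures. Kunita's inequality \cite[Theorem 4.4.23]{Ap} then reads
\begin{equation}\label{kunita}
\E\Big|\sum_j\int g^jdM^j\Big|^\beta\le C_\beta\,\E\Big[\Big(\sum_j\int(g^j_s)^2\lambda^j_sds\Big)^{\beta/2}+\sum_j\int|g^j_s|^\beta\lambda^j_sds\Big].
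\end{equation}
The quantity $z=\sup_{i,u}\|\lambda^i_u-m_u-\sigma_iy_u\|_\beta$ is finite. Write $dZ^j-m\,ds=dM^j+(\lambda^j-m)ds$ in \eqref{aux}. Since $a(1+N^{-1/4})\le b$, we find
$$
z\le C_\beta N^{-1/2}(1+z)^{1/2}+bz+\frac CN\sum_j|\sigma_j| .
$$
Hence $z\le C_\beta N^{-1/2}$, which gives (i). Point (ii) follows from \eqref{kunita}, (i) and the inequalities of Minkowski and H\"older. In (iii), the martingale part is bounded by (ii), and the rest is at most $C_\beta\sum_j\bar v_j(|\sigma_j|+N^{-1/2})\le C_\beta|\bar v|_2$.

In (iv), $\cE(g)$ is the Dol\'eans exponential of $\sum_i\int(g^i/\lambda^i)dM^i$. Put $\varphi(x)=(1+x)^\beta-1-\beta x$, which is at most $C_\beta x^2$ on $[-1,1]$. The process $\cE_u(g)^\beta\exp(-\sum_i\int_0^u\lambda^i\varphi(g^i/\lambda^i))$ is a nonnegative local martingale. This gives the moment bound, also at stopping times, and hence the martingale property.
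\end{proof}

\subsection{Moving the score to the watched region}
An extra point at $(j,s)$ adds $g^i_u=w_{ij}(s)\psi(u-s)\one_{\{u>s\}}$ to the intensities. Let $\cE^{j,s}=\cE(g)$ for this $g$. Lemma \ref{moments}-(iv) applies with $\Theta=C/N$, so
\begin{equation}\label{onepoint}
\E[(\cE^{j,s}_u)^\beta\mid\cF_s]\le e^{C_\beta/N},\qquad\E[(\cE^{j,s}_u-1)^2\mid\cF_s]\le C/N .
\end{equation}
Moreover $\mathcal L(Z\cup\{(j,s)\})=\mathcal L(Z)\lambda^j_s\cE^{j,s}_T$. The Mecke formula for the unit Poisson process \cite[Theorem 4.1]{LP} therefore gives, for nonnegative or integrable $G$,
\begin{equation}\label{mecke}
\E\sum_{(j,s)\in Z}G(j,s,Z)=\sum_j\int_0^T\E\big[\lambda^j_s\,\cE^{j,s}_T\,G(j,s,Z\cup\{(j,s)\})\big]ds .
\end{equation}
We define a probability vector $\pi$ by $\pi_i=\frac12(|W_i|/|W|+1/N)$ in case (i), and by $\pi_i=1/N$ in case (ii). The next bound involves the budget, where the Cauchy--Schwarz inequality alone would give $NT$.

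\begin{prop}\label{sweep}
Let $(\sigma,w)$ be admissible, and let $h$ be predictable with $\sup_u\|h^i_u\|_q\le\eta_i<\infty$ for each $i$. Then
$$
\big|\E_{\sigma,w}[F\,I(h)]\big|\le C\sqrt{B_*}\,[\eta],\qquad\text{where }[\eta]=\Big(\sum_i\pi_i\eta_i^q\Big)^{1/q}.
$$
\end{prop}

\begin{proof}
Step 1: the watched part. Since $\one_W$ is predictable,
\begin{equation}\label{watched}
\big|\E[F\,I(h\one_W)]\big|^2\le\frac2\mu\,\E\sum_i\int_0^T\one_W(i,u)(h^i_u)^2du\le CB_*[\eta]^2 .
\end{equation}
Indeed, in case (i) the expectation in the middle is at most $\sum_i|W_i|\eta_i^2$. In case (ii) it is at most $B^{1-2/q}(T\sum_i\eta_i^q)^{2/q}$ by H\"older's inequality.

Step 2: the hidden part. Adding a point $(j,s)$ does not change predictable quantities at time $s$. If $(j,s)\notin W$, it does not change the record either, even for a sequential design. We apply \eqref{mecke} to $G=F\one_{W^c}(j,s)h^j_s/\lambda^j_s$ and subtract the compensator:
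$$
\E[F\,I(h\one_{W^c})]=\sum_j\int_0^T\E\big[F\,\one_{W^c}(j,s)h^j_s\,(\cE^{j,s}_T-1)\big]ds .
$$
We write $\cE^{j,s}_T-1$ as an integral by Lemma \ref{moments}-(iv). All integrals are Stieltjes integrals, and Fubini's theorem gives $\E[F\,I(h\one_{W^c})]=\E[F\,I(\mathcal Sh)]$, where
$$
(\mathcal Sh)^i_u=\sum_j\int_0^uw_{ij}(s)\psi(u-s)\,\one_{W^c}(j,s)\,h^j_s\,\cE^{j,s}_{u-}\,ds .
$$

Step 3: iteration. The process $\mathcal Sh$ is predictable, and by \eqref{onepoint},
$$
\|(\mathcal Sh)^i_u\|_q\le e^{C/N}\int_0^u\psi(u-s)\sum_jw_{ij}(s)\eta_j\,ds\le\min\Big\{\frac CN\sum_j\eta_j,\ b\max_j\eta_j\Big\}.
$$
Since $\pi_j\ge1/(2N)$, we get $\sup_{i,u}\|(\mathcal S^lh)^i_u\|_q\le Cb^l[\eta]$ for $l\ge1$. By Step 2, for every $l_0\ge1$,
$$
\E[F\,I(h)]=\sum_{l=0}^{l_0-1}\E\big[F\,I(\one_W\mathcal S^lh)\big]+\E\big[F\,I(\mathcal S^{l_0}h)\big].
$$
The last term tends to $0$ as $l_0\to\infty$, because $NT<\infty$. We bound the other terms by \eqref{watched} and sum the geometric series.
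\end{proof}

\subsection{Deleting edges}
For $j$ light, we set
$$
X^j_u=\int_0^{u-}\one_V(j,s)\psi(u-s)(dZ^j_s-m_sds),\qquad\tau_j=\inf\Big\{u\le T:\int_0^u(X^j_v)^2dv\ge C_1N^2\Big\},
$$
with $\inf\emptyset=\infty$. We have $X^j_u=Y^j_{u,u-}+\rho^j_u$, where
$$
Y^j_{u,v}=\int_0^v\one_V(j,s)\psi(u-s)dM^j_s,\qquad\rho^j_u=\int_0^u\one_V(j,s)\psi(u-s)(\lambda^j_s-m_s)ds .
$$
By Lemma \ref{moments}, $X^j_u$ and $Y^j_{u,v}$ are bounded in every $L^\beta$, and $\|\rho^j_u\|_\beta\le C_\beta(|\sigma_j|+N^{-1/2})$.

\begin{lemma}\label{stop}
One can choose $C_1$ so that $\PP_{\sigma,w}(\tau_j\le T)\le C_\beta N^{-\beta/4}$ for all $\beta\ge2$, all light $j$ and all admissible $(\sigma,w)$.
\end{lemma}

\begin{proof}
By Young's inequality, $\int_0^T(\rho^j_u)^2du\le\int_{V_j}(\lambda^j_s-m_s)^2ds$, which has $L^\beta$ norm at most $C_\beta N^{3/2}$. Next, we apply It\^o's formula to $v\mapsto(Y^j_{u,v})^2$ and integrate in $u$:
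$$
\int_0^T(Y^j_{u,u-})^2du\le\Big(\int_0^\infty\psi^2\Big)\int_{V_j}\lambda^j_sds+\int_{V_j}g_sdM^j_s,
$$
where $g_s=\int_s^T\psi(u-s)[2Y^j_{u,s-}+\psi(u-s)]du$. We have $\|g_s\|_{2\beta}\le C_\beta$, so the last integral has $L^\beta$ norm at most $C_\beta N$. Finally, $\int_{V_j}m_sds\le m_\infty LN^2$ and $\|\int_{V_j}(\lambda^j_s-m_s)ds\|_\beta\le C_\beta N^{7/4}$. Thus $\int_0^T(X^j_u)^2du$ is at most $CN^2$ plus a variable of $L^\beta$ norm at most $C_\beta N^{7/4}$, with $C$ independent of $\beta$. We take $C_1=C+1$ and use Markov's inequality.
\end{proof}

\begin{lemma}\label{round}
Let $p'\in[p,1]$, let $\theta'$ be a matrix with entries in $\{0,1\}$, and let $w=\theta'/(Np')$. Assume that $(\sigma,w)$ is admissible and that each set $\cN_i=\{j\text{ light}:\theta'_{ij}=1\}$ has at least $pN/4$ elements. Let $R\subset[N]$, and let $J_i$, $i\in R$, be independent and uniform in $\cN_i$. Let $w^-$ be obtained from $w$ by setting the entries $(i,J_i)$, $i\in R$, to zero. Then
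$$
\big|\E f(\sigma,w^-)-f(\sigma,w)\big|\le C\sqrt{B_*}\,N^{-3/2}.
$$
\end{lemma}

\begin{proof}
We omit $\sigma$ from the notation. Let $w^V$ be obtained from $w$ by setting $w_{iJ_i}(s)=0$ only when $(J_i,s)\in V$. We go from $w$ to $w^V$ in Steps 1 and 2, and from $w^V$ to $w^-$ in Steps 3 and 4. All the weights below lie between $0$ and $w$, so they are admissible.

Step 1. For $t\in[0,1]$, let $w^t$ be obtained by giving each row $i\in R$ its value in $w^V$, independently with probability $t$. Let $R_t\subset R$ be the set of rows left unchanged. For $i\in R_t$ and $j\in\cN_i$, let $w^{t,ij}$ be $w^t$ with $w^t_{ij}(s)$ set to zero for $s\in V_j$. Differentiating the product measure gives
\begin{equation}\label{russo}
\frac d{dt}\E f(w^t)=\frac1{1-t}\,\E\sum_{i\in R_t}\frac1{\#\cN_i}\sum_{j\in\cN_i}\big(f(w^{t,ij})-f(w^t)\big).
\end{equation}
We now freeze $w^t$ and $R_t$. Passing to $w^{t,ij}$ adds $-X^j/(Np')$ to the intensity of $i$ and leaves the other intensity functionals unchanged. Let $\cE^{ij}$ be the exponential of Lemma \ref{moments}-(iv) for this perturbation multiplied by $\one_{[0,\tau_j]}$. That lemma applies with $\Theta=C$, because $-X^j\le m_\infty$ and the new intensity is positive. So $\cE^{ij}$ is bounded in every $L^\beta$. The measures $\cE^{ij}_T\PP_{w^t}$ and $\PP_{w^{t,ij}}$ agree on the event $\{\tau_j>T\}$. By Lemma \ref{stop},
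$$
f(w^{t,ij})-f(w^t)=\E_{w^t}[F(\cE^{ij}_T-1)]+O(N^{-3}).
$$
Hence the double sum in \eqref{russo} equals $\E_{w^t}[F\,I(h)]+O(N^{-3}\#R_t)$, where
$$
h^i_u=-\frac{\one_{\{i\in R_t\}}}{Np'\,\#\cN_i}\sum_{j\in\cN_i}\cE^{ij}_{u-}X^j_u\one_{\{u\le\tau_j\}}.
$$

Step 2. We show that the last sum has $L^q$ norm at most $C\sqrt N$. By Lemma \ref{stop}, dropping the indicators changes it by $O(1)$. Put $v=(u-N)\vee0$ and write
$$
\cE^{ij}_{u-}X^j_u=\cE^{ij}_{u-}(\rho^j_u+Y^j_{u,v})+(\cE^{ij}_{u-}-\cE^{ij}_v)(Y^j_{u,u-}-Y^j_{u,v})+\cE^{ij}_v(Y^j_{u,u-}-Y^j_{u,v}).
$$
By Lemma \ref{moments}-(ii) and $H(q)$,
$$
\|Y^j_{u,v}\|_{2q}\le C\Big(\int_N^\infty\psi\Big)^{1/(2q)}\le CN^{-1/2},\qquad\|\cE^{ij}_{u-}-\cE^{ij}_v\|_{2q}\le CN^{-1/2}.
$$
For the second bound, the integrand is of size $C/N$ on an interval of length at most $N$. So the first two terms, summed over $j$, contribute at most $C\sum_j(|\sigma_j|+N^{-1/2})\le C\sqrt N$. The third terms add up to
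$$
\sum_{j\in\cN_i}\int_{(v,u)}\cE^{ij}_v\one_V(j,s)\psi(u-s)dM^j_s .
$$
The integrands are predictable, so Lemma \ref{moments}-(ii) bounds this by $C\sqrt N$ too.

We have proved that $\|h^i_u\|_q\le CN^{-3/2}\one_{\{i\in R_t\}}$. Since $\PP(i\in R_t)\le1-t$, Proposition \ref{sweep} and Jensen's inequality bound \eqref{russo} in absolute value by $C\sqrt{B_*}N^{-3/2}(1-t)^{1/q-1}$. Integrating in $t$, we get
$$
|\E f(w^V)-f(w)|\le C\sqrt{B_*}N^{-3/2}.
$$
In case (ii), $w^V=w^-$ and we are done. From now on we are in case (i), so $V=W$ and $q=2$.

Step 3. We freeze the $J_i$ and use \eqref{segment} between $w^V$ and $w^-$. To lighten the notation, $w$ now denotes a point of this segment. Put $D_{ij}=-\one_{\{i\in R,J_i=j\}}/(Np')$. By Fubini's theorem, the variable $I(h)$ in \eqref{segment} is
$$
I(h)=\sum_j\int_0^T\one_{W^c}(j,s)\,\Xi^{j,s}\,(dZ^j_s-m_sds),\qquad\Xi^{j,s}=\sum_l\int_{(s,T]}\frac{D_{lj}\psi(v-s)}{\lambda^l_v}dM^l_v .
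$$
Let $\dot\cE^{j,s}_u$ be the derivative of $\cE^{j,s}_u$ with respect to the vector $(w_{lj}(s))_l$ in the direction $(D_{lj})_l$, with $Z$ and $\lambda$ held fixed. Differentiating the product formula for $\cE^{j,s}$ and its integral equation, we get
\begin{gather}
\dot\cE^{j,s}_T=\cE^{j,s}_T\;\Xi^{j,s}(Z\cup\{(j,s)\}),\notag\\
\dot\cE^{j,s}_u=\sum_l\int_{(s,u]}\psi(v-s)\big[w_{lj}(s)\dot\cE^{j,s}_{v-}+D_{lj}\cE^{j,s}_{v-}\big]\frac{dM^l_v}{\lambda^l_v}.\label{dotE}
\end{gather}
Note that $|\Xi^{j,s}|\le C(1+\#Z)$ and $|\dot\cE^{j,s}_u|\le C(1+\#Z)\cE^{j,s}_u$, so all moments are finite. By \eqref{mecke}, and since $F$ ignores hidden points,
$$
\E[F\,I(h)]=\sum_j\int_0^T\one_{W^c}(j,s)\,\E\big[F\,(\lambda^j_s\dot\cE^{j,s}_T-m_s\Xi^{j,s})\big]ds=\E[F\,I(H)].
$$
Here, by \eqref{dotE}, $H^i_u=\int_0^u\psi(u-s)(H^{i,1}_{s,u}+H^{i,2}_{s,u})ds$ with
$$
H^{i,1}_{s,u}=\sum_j\one_{W^c}(j,s)D_{ij}(\lambda^j_s\cE^{j,s}_{u-}-m_s),\qquad
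H^{i,2}_{s,u}=\sum_j\one_{W^c}(j,s)w_{ij}(s)\lambda^j_s\dot\cE^{j,s}_{u-}.
$$

Step 4. The sum $H^{i,1}$ vanishes if $i\notin R$ and has at most one term otherwise. By Lemma \ref{moments}-(i) and \eqref{onepoint}, this term has $L^2$ norm at most $CN^{-1}(|\sigma_{J_i}|+N^{-1/2})$.

Let $c_j=\#\{l\in R:J_l=j\}$ and $z=\E[(\dot\cE^{j,s}_T)^2\mid\cF_s]$. The process $\dot\cE^{j,s}$ is a martingale, so \eqref{dotE} and \eqref{onepoint} give $z\le Cz/N+Cc_j/N^2$. Hence $\|\lambda^j_s\dot\cE^{j,s}_v\|_2\le C\sqrt{c_j}/N$. By \eqref{dotE} again, $H^{i,2}_{s,u}$ is a sum over $l$ of integrals against $dM^l_v/\lambda^l_v$ on $(s,u)$. Each row of $D$ has at most one nonzero entry, so each integrand has $L^2$ norm at most
$$
C\psi(v-s)\Big(N^{-3}\sum_j\sqrt{c_j}+N^{-2}\Big)\le C\psi(v-s)N^{-2}.
$$
We used that $\sum_j\sqrt{c_j}\le\sum_jc_j\le N$. The $M^l$ are orthogonal, whence $\|H^{i,2}_{s,u}\|_2\le CN^{-3/2}$.

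So Proposition \ref{sweep} applies to $H$ with $\eta_i=C(N^{-3/2}+N^{-1}|\sigma_{J_i}|\one_{\{i\in R\}})$. Averaging over $J_i$ gives $\E\sigma_{J_i}^2\le C|\sigma|_2^2/N$, and so $\E\eta_i^2\le CN^{-3}$. By \eqref{segment}, $\E|f(w^-)-f(w^V)|\le C\sqrt{B_*}N^{-3/2}$.
\end{proof}

\subsection{Conclusion}\label{concl}
We need two facts on binomial laws.

\begin{lemma}\label{binom}
Let $N/2\le n\le N$ and $0<\delta\le\kappa/4$, with $N\delta$ an integer. Put $p''=p+N\delta/n$, and let $\xi\sim\mathrm{Bin}(n,p)$ and $\xi''\sim\mathrm{Bin}(n,p'')$.

(i) There is a coupling such that $\xi\le\xi''$ and $\|\xi''-\xi-N\delta\|_\beta\le C_\beta(1+\delta\sqrt N)$ for all $\beta\ge2$.

(ii) If $\delta\le N^{-1/2}$, the squared Hellinger distance between the laws of $(\xi+N\delta)\wedge n$ and $\xi''$ is at most $C\delta^2$.
\end{lemma}

\begin{proof}
(i) Let $X_l$ be independent and centered, with $\sum\E X_l^2=1$. By Bobkov \cite[Theorem 1.1]{Bo}, the Wasserstein distance of order $\beta$ between the law of $\sum X_l$ and $\cN(0,1)$ is at most $C_\beta(\sum\E|X_l|^{\beta+2})^{1/\beta}$. On the line, this distance is attained by the quantile coupling. We couple $\xi$ and $\xi''$ in this way with the same standard Gaussian variable $G$. Then $\xi\le\xi''$ and $\|\xi-np-\sqrt{np(1-p)}\,G\|_\beta\le C_\beta$, and likewise for $\xi''$. It remains to subtract.

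(ii) Let $\varrho(z)=\PP(\xi=np+z)/\PP(\xi''=np''+z)$, for $np+z$ an integer and $|z|\le N^{2/3}$. We have
$$
\frac{\PP(\xi=np+z+1)}{\PP(\xi=np+z)}=\frac{1-z/(n(1-p))}{1+(z+1)/(np)},
$$
and the same formula holds for $\xi''$ with $p''$. So $\log\varrho(z+1)-\log\varrho(z)=O(\delta(1+|z|)/N)$. Since $\delta z^2/N\le N^{-1/6}$, we get $\varrho(z)=\varrho_0\,(1+O(\delta(1+z^2)/N))$ for some $\varrho_0$. Both laws give mass $1-O(e^{-cN^{1/3}})$ to this range of $z$, and $\delta\ge1/N$. Summing over $z$ shows that $\varrho_0=1+O(\delta)$. Thus $|\varrho(z)-1|\le C\delta(1+z^2/N)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $x\in(0,\kappa/4]$ be a small number, to be chosen in terms of $\varepsilon$. The constants $C$ do not depend on it. It suffices to find an alternative with $p'-p\ge c(\sqrt{N/B_*}+1/N)$.

If $B_*\ge x^2N^3$, we take $\phi'=\phi$ and $p'=p+x/N$. The relative entropy of the two graphs is at most $Cx^2$. So the records are at distance at most $Cx$ by Pinsker's inequality, and we are done.

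Assume now that $B_*<x^2N^3$. We take $p'=p+\delta$ and $\phi'=p\phi/p'$, where
$$
\delta=N^{-1}\big\lfloor xN\sqrt{N/B_*}\big\rfloor\in\Big[\frac x2\sqrt{N/B_*},\ x\sqrt{N/B_*}\Big].
$$

Step 1: the heavy columns. Let $n$ be the number of light indices. Then $N-n\le B_*/N^2\le x^2N$. Consider a matrix with independent entries, Bernoulli($p''$) in the light columns and Bernoulli($p$) in the others, where $p''=p+N\delta/n$. Its relative entropy with respect to the Bernoulli($p'$) matrix is at most
$$
CN\big[(N-n)\delta^2+n(p''-p')^2\big]\le CN(N-n)\delta^2\le Cx^2 .
$$

Step 2: the coupling. Let $(\xi_i,\xi'_i)_{i\in[N]}$ be i.i.d.\ pairs with $\xi_i\sim\mathrm{Bin}(n,p)$, and put $k_i=\xi'_i-\xi_i\ge0$. We distinguish two cases.

$\bullet$ If $B_*\le xN^2$, we use the coupling of Lemma \ref{binom}-(i). Here $N\delta\ge\sqrt{xN}/2$.

$\bullet$ If $B_*>xN^2$, we take $\xi'_i=(\xi_i+N\delta)\wedge n$. Here $\delta\le\sqrt{x/N}$, and $k_i=N\delta$ outside an event of probability $O(e^{-cN})$.

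In both cases,
\begin{equation}\label{kbound}
\sqrt{B_*}\,N^{-1}\|k_i-N\delta\|_q\le C\sqrt x .
\end{equation}
We build $\theta'$ by placing $\xi'_i$ ones uniformly in the light columns of row $i$, and filling the other columns with Bernoulli($p$) variables. We build $\theta$ from $\theta'$ by deleting $k_i$ of these light ones, chosen uniformly, in each row $i$. Then $\theta$ is a Bernoulli($p$) matrix. By Step 1, Lemma \ref{binom}-(ii) and the subadditivity of the squared Hellinger distance, the law of $\theta'$ is within $C\sqrt x$ of that of a Bernoulli($p'$) matrix in total variation.

Let $d_i$ and $d'_i=d_i+k_i$ be the row sums. Put $\sigma_i=d_i/(Np)-1$ and $\sigma'_i=d'_i/(Np')-1$. The pairs $(\sigma_i,\sigma'_i)$ are i.i.d., and $d'_i-Np'=(d_i-Np)+(k_i-N\delta)$. Hence $\|\sigma_i\|_\beta+\|\sigma'_i\|_\beta\le C_\beta N^{-1/2}$ and
\begin{equation}\label{sigmabound}
\|\sigma_i-\sigma'_i\|_q\le C\big(\delta N^{-1/2}+N^{-1}\|k_i-N\delta\|_q\big).
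\end{equation}
Let $\mathcal G$ be the event on which $|\sigma|_2\vee|\sigma'|_2\le C_0$ and, for all $i$,
$$
|\sigma_i|\vee|\sigma'_i|\le N^{-1/4},\qquad\xi_i\ge pN/4,\qquad k_i\le2N\delta .
$$
It is determined by $\theta'$ and $(k_i)$. If $C_0=C_0(\kappa)$ is large, the inequalities of Chebyshev and Markov show that $\PP(\mathcal G)\to1$ as $N\to\infty$. For fixed $x$, this is uniform in $B$, the design and the parameters.

Step 3: the comparison. Given $\theta'$ and $(k_i)$ in $\mathcal G$, we obtain $\theta$ by at most $2N\delta$ rounds of deletions as in Lemma \ref{round}, with $R=\{i:k_i\ge l\}$ in round $l$. Therefore
$$
\Big|\E\Big[\one_{\mathcal G}\Big(f\Big(\sigma',\frac{\theta'}{Np'}\Big)-f\Big(\sigma',\frac\theta{Np'}\Big)\Big)\Big]\Big|\le CN\delta\sqrt{B_*}N^{-3/2}\le Cx .
$$
Next we use \eqref{segment} between $(\sigma',\theta/(Np'))$ and $(\sigma,\theta/(Np))$, which are admissible on $\mathcal G$. By Lemma \ref{moments}-(iii), Proposition \ref{sweep} applies with $\eta_i=C(|\sigma_i-\sigma'_i|+\delta N^{-1/2})$. By \eqref{kbound}, \eqref{sigmabound} and Jensen's inequality,
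$$
\E\Big[\one_{\mathcal G}\Big|f\Big(\sigma',\frac\theta{Np'}\Big)-f\Big(\sigma,\frac\theta{Np}\Big)\Big|\Big]\le C\sqrt x .
$$
Recalling \eqref{special}, the expectations of $F$ under $(\mu,\phi,p)$ and $(\mu,\phi',p')$ differ by at most $C\sqrt x+2\PP(\mathcal G^c)$. We choose $x$ small and then $N_0$ large.
\end{proof}

\section{Analysis of a random matrix}

We turn to Theorem \ref{upper}. If it failed, there would be a sequence of values of $(N,B,A,\mu,\phi,p)$ along which $|\hat p-p|/r$ is not tight. Since $|\hat p-p|\le1$, we could choose it with $r\to0$. So we fix any sequence satisfying the assumptions with $r\to0$, and we prove that $\hat p-p=O_P(r)$. Along this sequence, $\Delta$, $K$ and $N$ tend to infinity. Constants now depend only on $\kappa$. We write $\Et$ for the expectation given $\theta$, and $\bar v$ for the mean of the coordinates of $v\in\mathbb C^N$.

Let $w=\theta/(Np)$ and $\tilde w=w-N^{-1}\one\one^T$. Let $\Omega_N$ be the event on which all row and column sums of $w$ are within $N^{-1/4}$ of $1$, and the Euclidean operator norm of $\tilde w$ is at most $C_2N^{-1/2}$. An $N\times N$ matrix with independent, centered and bounded entries has operator norm $O(\sqrt N)$ with probability tending to one \cite[Theorem 4.4.5]{V}. Together with Hoeffding's inequality, this gives $\PP(\Omega_N)\to1$ for a suitable $C_2$. We also set
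$$
d_i=\sum_j\theta_{ij},\qquad G_i=\frac{d_i-Np}{\sqrt N},\qquad e_N=\frac1N+\Big|\frac{\bar d}{Np}-1\Big|=O_P\Big(\frac1N\Big).
$$

\begin{lemma}\label{resolvent}
On $\Omega_N$, for $N$ large and $z\in\mathbb C$ with $|z|\le a$, the matrix $Q(z)=(I-zw)^{-1}$ has the following properties.

(i) Its rows and columns have $\ell^1$ norm at most $C$, and the entries of $Q(z)-I$ have modulus at most $C/N$.

(ii) If $v=Q(z)\one$ or $v=Q(z)^T\one$, then $|v-\bar v\one|_2\le C$ and $|\bar v-(1-z)^{-1}|\le Ce_N$.
\end{lemma}

\begin{proof}
The row and column sums of $|z|w$ are at most $b<1$. Point (i) follows from the Neumann series and from $Q-I=zwQ$.

Let $v=Q(z)\one$, so that $v=\one+z\bar v\one+z\tilde wv$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. Then $\Pi v=z\Pi\tilde wv$ has norm at most $C$, since $|v|_2\le C\sqrt N$. Taking means,
$$
(1-z)\bar v=1+z\bar v\Big(\frac{\bar d}{Np}-1\Big)+\frac zN(\tilde w^T\one)^T\Pi v=1+O(e_N).
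$$
The same proof applies to the transpose.
\end{proof}

On $\Omega_N$, let $\gamma=\mu Q(a)\one$ be the vector of stationary rates, and let $\ell=\Lambda\bar\gamma$. Then $c\le\ell\le C$ and $|\bar\gamma-m_\infty|\le Ce_N$. We also define, for every $\theta$,
$$
\xi_j=\frac{\Lambda(d_j-\bar d)}N,\qquad\zeta_i=\sum_j\theta_{ij}\xi_j .
$$

\begin{lemma}\label{rates}
On $\Omega_N$ we have $|\xi|_2\le C$ and $N\gamma_i=N\mu+\ell(d_i+\zeta_i)+\rho_i$, where, for each $i$,
$$
\E[\one_{\Omega_N}\zeta_i^2]\le C,\qquad\E[\one_{\Omega_N}\rho_i^2]\le\frac CN,\qquad\E\Big[\one_{\Omega_N}\big(\sqrt N(\gamma_i-\bar\gamma)-\ell G_i\big)^2\Big]\le\frac CN .
$$
\end{lemma}

\begin{proof}
We have $\xi=a\Pi\tilde w\one$, so $|\xi|_2\le C$. As above, $\Pi\gamma=a\Pi\tilde w\gamma=\bar\gamma\xi+x$, where $x=a\Pi\tilde w\Pi\gamma$ satisfies $|x|_2\le CN^{-1/2}$. Inserting $\gamma=\bar\gamma\one+\bar\gamma\xi+x$ in $N\gamma=N\mu\one+\Lambda\theta\gamma$ gives the decomposition, with $\rho=\Lambda\theta x$. On $\one^\perp$, the matrix $\theta$ coincides with $Np\tilde w$. Hence $|\zeta|_2\le C\sqrt N$ and $|\rho|_2\le C$. Also $\sqrt N(\gamma_i-\bar\gamma)-\ell G_i=\sqrt Nx_i-\ell\bar G$, and $\E\bar G^2\le1/N$. Finally, the three expectations do not depend on $i$, because relabelling the individuals preserves $\Omega_N$ and the law of $\theta$. We average them over $i$.
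\end{proof}

\section{Some auxiliary processes}

Fix $\theta\in\Omega_N$. We use the cluster representation of Hawkes and Oakes \cite{HO}. Immigrants arrive on $[N]\times\R$ at rate $\mu$, and each point $(j,s)$ has a Poisson process of children with intensity $w_{ij}\psi(t-s)$ at $(i,t)$. The families of the immigrants form a Poisson process $\mathcal P$ of finite sets $\mathsf c$, whose intensity we call $\nu$. Their union is the stationary system. The system \eqref{system} is the union of the families whose immigrant arrives after time $0$.

The other families have intensity
$$
\mu\sum_{l\ge1}(w^l\one)_i\int_t^\infty\psi^{*l}\le C\sum_{l\ge1}b^ll^2t^{-2}
$$
at $(i,t)$, by $H(2)$ and Markov's inequality. On $W^\star$ we have $t\ge N^2$, and $|W^\star|\le3N^3$. So the two systems have the same record with probability $1-O(1/N)$. \emph{From now on $Z$ is the stationary system}, and $U=Z-\Et Z$ as a measure.

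By \cite{H}, the spectral density matrix of $Z$ is
\begin{equation}\label{spectrum}
\Sigma(\omega)=Q(\hat\psi(\omega))\,\mathrm{diag}(\gamma)\,Q(\hat\psi(\omega))^*,
\end{equation}
normalized so that the spectral density of a Poisson process equals its rate.

\begin{lemma}\label{cluster}
The following holds on $\Omega_N$.

(i) For $g\ge0$, $\int\sum_{x\in\mathsf c}g(x)\,(\#\mathsf c)^3\,\nu(d\mathsf c)\le C\int g(x)dx$.

(ii) Let $|W|<\infty$. If $g_1$ and $g_2$ are bounded and vanish outside $W$ and $W\times W$ respectively, then
$$
\Var_\theta\Big(\int g_1\,dU\Big)\le C\|g_1\|_{L^2}^2,\qquad\Var_\theta\Big(\iint g_2\,dU\,dU\Big)\le C\big(\|g_2\|_{L^2}^2+|W|\,\|g_2\|_\infty^2\big).
$$

(iii) For an interval $I$ of length $t$, $|\Cov_\theta(Z^i(I),Z^j(I))-t\gamma_i\one_{\{i=j\}}|\le Ct/N$.

(iv) The spectral density $S_N$ of $X=N^{-1/2}\sum_iU^i$ satisfies $\sup_\omega|S_N(\omega)-S(\omega)|\le Ce_N$, with $S$ as in \eqref{defS}.
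\end{lemma}

\begin{proof}
(i) By the bound on the row sums, the points of generation $l$ have intensity at most $\mu b^l$. We apply the Mecke formula along the ancestral line of such a point. Its family is then the union of $l+1$ independent ordinary families, rooted at the points of the line. By the bound on the column sums, each is dominated by a Galton--Watson tree with Poisson($b$) offspring. So the third moment of the total size is at most $C(l+1)^3$, and we sum over $l$.

(ii) Let $\mathcal Tg(\mathsf c)=\sum_{x\in\mathsf c}g(x)$. By (i) and the Cauchy--Schwarz inequality, $\mathcal T$ has norm at most $C$ from $L^2(dx)$ to $L^2(\nu)$. The first variance equals $\|\mathcal Tg_1\|_{L^2(\nu)}^2$. Put $\bar g=(\mathcal T\otimes\mathcal T)g_2$. Separating the diagonal, $\iint g_2\,dU\,dU$ is the sum of the double Wiener--It\^o integral of $\bar g$ with respect to $\mathcal P$ and of $\sum_{\mathsf c\in\mathcal P}\bar g(\mathsf c,\mathsf c)$; see \cite[Chapter 12]{LP}. The first has variance at most $2\|\bar g\|^2_{L^2(\nu\otimes\nu)}\le C\|g_2\|_{L^2}^2$. The second has variance at most $\|g_2\|_\infty^2\int\#(\mathsf c\cap W)(\#\mathsf c)^3d\nu\le C|W|\|g_2\|_\infty^2$.

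(iii) By Lemma \ref{resolvent}-(i), the entries of $\Sigma(\omega)-\mathrm{diag}(\gamma)$ are $O(1/N)$, uniformly in $\omega$. We conclude by Parseval's identity.

(iv) By \eqref{spectrum}, $S_N(\omega)=N^{-1}\sum_j\gamma_j|v_j|^2$ with $v=Q(\hat\psi(\omega))^T\one$. We expand $\gamma$ and $v$ around their means. The linear terms vanish, so Lemma \ref{resolvent}-(ii) gives $S_N=\bar\gamma|\bar v|^2+O(1/N)=S+O(e_N)$.
\end{proof}

\section{The first and second estimators}

\begin{lemma}\label{firsttwo}
Put $\delta=\sqrt N(\hat m-\bar\gamma)$. Then
$$
\delta=O_P(1/\Delta),\qquad\hat m=m_\infty+O_P(1/\Delta),\qquad\cV=\ell^2p(1-p)+O_P(K^{-1/2}).
$$
\end{lemma}

\begin{proof}
On $\Omega_N$, Lemma \ref{cluster}-(ii) gives $\Et\delta^2\le C/\Delta^2$. The second claim follows, because $\bar\gamma-m_\infty=O_P(1/N)$ and $\Delta\le N$.

Let $u_i=N^{-1/2}U^i((t_0,t_0+N])$ and $g_i=\sqrt N(\gamma_i-\bar\gamma)$. Then
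$$
\cV+\hat m=\frac1K\sum_{i=1}^K(u_i+g_i-\delta)^2 .
$$
The $G_i$ are i.i.d., with variance $p(1-p)$ and bounded fourth moment. So Lemma \ref{rates} gives $K^{-1}\sum_{i\le K}g_i^2=\ell^2p(1-p)+O_P(K^{-1/2})$. By Lemma \ref{cluster}-(ii), $K^{-1}\sum_{i\le K}u_ig_i=O_P(K^{-1/2})$.

By Lemma \ref{cluster}-(iii), the conditional mean of $K^{-1}\sum_{i\le K}u_i^2$ is $K^{-1}\sum_{i\le K}\gamma_i+O(1/N)=\bar\gamma+O_P(N^{-1/2})$. Its conditional variance is at most $C/K$, by Lemma \ref{cluster}-(ii) with $g_2((i,s),(j,t))=\one_{\{i=j\}}/(KN)$ on the second block of $W^\star$. Finally, the terms containing $\delta$ are $O_P(1/\Delta)$, and $1/\Delta\le K^{-1/2}$.
\end{proof}

\section{The third estimator}

\begin{lemma}\label{third}
We have $\cX=(1-a)^2+O_P(r)$, and hence $\hat a=a+O_P(r)$.
\end{lemma}

\begin{proof}
Step 1. The function $\cK_A$ is twice the Fej\'er kernel of order $2A$ minus that of order $A$. So $\int|\cK_A|\le3$ and $\int\cK_A^2\le CA$. Its Fourier transform takes values in $[0,1]$ and equals $1$ on $[-A,A]$. Expanding $|1-\hat\psi|^2$, we get
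\begin{equation}\label{reproduce}
m_\infty\int\frac{\cK_A}S=\int\cK_A|1-\hat\psi|^2=(1-a)^2+O\Big(\int_A^\infty\psi\Big)=(1-a)^2+O(r).
\end{equation}

Step 2. Let $\tilde S(\omega)=\Delta^{-2}\sum_l|\int_{I_l}e^{\ii\omega s}dX_s|^2$. This is $\hat S$ with $\hat m$ replaced by $\bar\gamma$. With $c_l=\int_{I_l}e^{-\ii\omega s}ds$, which has modulus at most $\Delta$, we have
$$
|\hat S(\omega)-\tilde S(\omega)|\le2|\delta|\,\Big|\Delta^{-2}\sum_lc_l\int_{I_l}e^{\ii\omega s}dX_s\Big|+\Delta\delta^2 .
$$
By Lemma \ref{cluster}-(ii), the factor of $2|\delta|$ has conditional second moment at most $C$.

Next, $\Et\tilde S$ is the convolution of $S_N$ with the Fej\'er kernel of order $\Delta$. The function $S=m_\infty|\sum_{l\ge0}\hat\psi^l|^2$ is the Fourier transform of a finite measure with first absolute moment at most $C$. The convolution multiplies this measure by $(1-|s|/\Delta)_+$. With Lemma \ref{cluster}-(iv), this gives $\sup|\Et\tilde S-S|\le C(e_N+1/\Delta)$. Altogether,
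\begin{equation}\label{Sdec}
\hat S-S=(\tilde S-\Et\tilde S)+O_P(1/\Delta)\quad\text{in }L^2(|\cK_A|d\omega).
\end{equation}

Step 3. For a finite signed measure $\alpha$, put $\check\alpha(s)=\int\cos(\omega s)\alpha(d\omega)$. Then $\int\tilde S\,d\alpha=\iint g_2\,dU\,dU$, where $g_2((i,s),(j,t))=\check\alpha(s-t)/(N\Delta^2)$ if $s$ and $t$ lie in the same $I_l$, and $g_2=0$ otherwise. By Lemma \ref{cluster}-(ii),
$$
\Var_\theta\Big(\int\tilde S\,d\alpha\Big)\le\frac C{\Delta^2}\Big(\int_{-\Delta}^\Delta\check\alpha(s)^2ds+\frac{\|\check\alpha\|_\infty^2}N\Big).
$$
For a Dirac mass, this is at most $C/\Delta$. For $\alpha=\cK_AS^{-2}d\omega$, it is at most $CA/\Delta^2$ by Plancherel's identity. In view of \eqref{Sdec},
\begin{equation}\label{twoterms}
\int|\cK_A|(\hat S-S)^2=O_P(1/\Delta),\qquad\int\cK_A\frac{\hat S-S}{S^2}=O_P(r).
\end{equation}

Step 4. We have $m_\infty/4\le S\le C$. With probability tending to one, $m_\infty/2\le\hat m\le3m_\infty/2$, and then
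$$
\Big|\frac1{\hat S\vee(\hat m/8)}-\frac1S+\frac{\hat S-S}{S^2}\Big|\le C(\hat S-S)^2 .
$$
We integrate against $\hat m\cK_A$ and use \eqref{reproduce}, \eqref{twoterms} and Lemma \ref{firsttwo}.
\end{proof}

\section{The fourth estimator}

Here $k\ge1$. Let $\omega_0=2\pi/\ell$ and $u_i=N^{-1}U^i((t_0,t_0+N^2])$. By Lemma \ref{rates},
$$
N^{-1}(Z^i_{t_0+N^2}-Z^i_{t_0})=N\mu+\ell(d_i+\zeta_i)+\rho_i+u_i .
$$
Since $d_i$ is an integer, $|\Gamma(\omega_0+x/(\ell\sqrt N))|=|\Phi(x)|$ for all $x\in\R$, where
$$
\Phi(x)=\frac1k\sum_{i=1}^ke^{2\pi\ii\zeta_i+\ii\omega_0(\rho_i+u_i)}e^{\ii x(G_i+\epsilon_i)},\qquad\epsilon_i=\frac{\zeta_i+(\rho_i+u_i)/\ell}{\sqrt N}.
$$

\begin{lemma}\label{peak}
There is a complex random variable $\chi$, with $c\le|\chi|\le1$ on $\Omega_N$, such that for each fixed $M>0$,
$$
\Phi(x)=\chi\,e^{-p(1-p)x^2/2}+O_P(k^{-1/2})\quad\text{in }C^1([-M,M]).
$$
\end{lemma}

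\begin{proof}
We call a random function negligible if its $C^1([-M,M])$ norm is $O_P(k^{-1/2})$. Recall that $k\le N$. The function $k^{-1}\sum_{i\le k}y_ie^{\ii xG_i}$ is negligible in each of the following cases.

(a) $\E[\one_{\Omega_N}|y_i|^2]\le C/N$ for all $i$. This follows from the Cauchy--Schwarz inequality.

(b) On $\Omega_N$, $|\E[y_i\bar y_j\mid\mathcal A]|\le C(\one_{\{i=j\}}+1/N)$, for a $\sigma$-field $\mathcal A$ which makes the $G_i$ measurable (here the bar is complex conjugation). Indeed, the squared Sobolev norm $H^2([-M,M])$ then has conditional mean at most $C_Mk^{-2}\sum_{i\le k}(1+G_i^4)$, and this norm controls the $C^1$ norm.

Step 1. Removing $\rho_i$ and $\epsilon_i$ from $\Phi$ changes it in $C^1$ by at most $C_Mk^{-1}\sum_{i\le k}(1+|G_i|)(|\rho_i|+|\epsilon_i|)$. This is $O_P(N^{-1/2})$ by Lemmas \ref{rates} and \ref{cluster}-(iii).

Step 2. We average over the dynamics. Let $n_i(\mathsf c)$ be the number of points of $\mathsf c$ in $\{i\}\times(t_0,t_0+N^2]$. By Lemma \ref{cluster}-(i) and (iii),
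$$
\int n_i^3d\nu\le CN^2,\qquad\int n_in_j\,d\nu=N^2\gamma_i\one_{\{i=j\}}+O(N).
$$
Put $\chi_1=e^{-\omega_0^2\bar\gamma/2}$, which is bounded below. The exponential formula for $\mathcal P$ gives
$$
\Et e^{\ii\omega_0u_i}=\exp\int\Big(e^{\ii\omega_0n_i/N}-1-\frac{\ii\omega_0n_i}N\Big)d\nu=\chi_1+O\Big(|\gamma_i-\bar\gamma|+\frac1N\Big).
$$
For $i\ne j$, it also gives
$$
\frac{\Et e^{\ii\omega_0(u_i-u_j)}}{\Et e^{\ii\omega_0u_i}\,\Et e^{-\ii\omega_0u_j}}=\exp\int(e^{\ii\omega_0n_i/N}-1)(e^{-\ii\omega_0n_j/N}-1)\,d\nu=1+O\Big(\frac1N\Big).
$$
We use (b) with $\mathcal A=\sigma(\theta)$ to replace $e^{\ii\omega_0u_i}$ by its conditional mean, and then (a) to replace this mean by $\chi_1$. We are left with $\chi_1k^{-1}\sum_{i\le k}e^{2\pi\ii\zeta_i}e^{\ii xG_i}$.

Step 3. We average over the graph, given the degrees $(d_j)_{j\in[N]}$. We may assume that $|\xi|_2\le C$ and $\max_j|d_j-Np|\le N^{3/4}$, since these conditions depend only on the degrees and hold on $\Omega_N$. The vector $\xi$ is now fixed, and its coordinates add up to zero. The rows of $\theta$ are independent uniform subsets of sizes $d_i$. So the $\zeta_i$ are independent, and $\zeta_i$ has the law of $s_{d_i}$, where $s_l$ is the sum of the first $l$ coordinates of a uniform permutation of $\xi$.

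Let $\varphi(l)=\E e^{2\pi\ii s_l}$. Given the first $l$ coordinates, $s_{l+1}-s_l$ has mean $-s_l/(N-l)$. Also $\E(s_{l+1}-s_l)^2=|\xi|_2^2/N$ and $\E s_l^2\le|\xi|_2^2$. By Taylor's formula, $|\varphi(l+1)-\varphi(l)|\le C/(N-l)$. It follows that $|\varphi(d_i)-\varphi(l)|\le C|d_i-l|/N$ for $l\le(1-\kappa/2)N$. For larger $l$ the same bound holds trivially, because then $|d_i-l|\ge\kappa N/4$. Averaging over $l\sim\mathrm{Bin}(N,p)$, we obtain
$$
|\varphi(d_i)-\chi_2|\le C\frac{1+|G_i|}{\sqrt N},\qquad\text{where }\chi_2=\prod_j\big(1-p+pe^{2\pi\ii\xi_j}\big).
$$
Since $\max_j|\xi_j|\le CN^{-1/4}$ and $|\xi|_2\le C$, we have $|\chi_2|^2\ge\prod_j(1-\sin^2\pi\xi_j)\ge c$. We use (b) with $\mathcal A=\sigma(d_1,\dots,d_N)$, and then (a), to replace $e^{2\pi\ii\zeta_i}$ by $\chi_2$.

Step 4. We are left with $\chi_1\chi_2k^{-1}\sum_{i\le k}e^{\ii xG_i}$. The $G_i$ are i.i.d.\ with bounded fourth moment, so the Sobolev argument in (b) allows us to replace the average by $\E e^{\ii xG_1}$. A Taylor expansion of the binomial characteristic function shows that this equals $e^{-p(1-p)x^2/2}+O(N^{-1/2})$ in $C^1([-M,M])$. We take $\chi=\chi_1\chi_2$.
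\end{proof}

\section{The final result}

\begin{proof}[Proof of Theorem \ref{upper}]
We have $\ell^2p(1-p)=a^2\bar\gamma^2(1-p)/p$. The formulas defining $\tilde p$ and $\tilde\omega$ are Lipschitz near the true values, uniformly under $H(2)$. Moreover $K^{-1/2}\le r+N^{-1/2}$. So Lemmas \ref{firsttwo} and \ref{third} give
$$
|\tilde p-p|+|\tilde\omega-\omega_0|=O_P(r+N^{-1/2}).
$$
Passing to a subsequence, we may assume that $r\sqrt N$ is either bounded away from $0$ or tends to $0$.

In the first case, $\tilde p-p=O_P(r)$ and $|\mathcal C^\flat|\le1/(Nr)=O(r)$. Hence $\hat p-p=O_P(r)$.

In the second case, $\Delta^2/N\to\infty$, so $K=N$ and $Nk\ge\Delta^2/2$ eventually. The variable $\tilde x=\ell\sqrt N(\tilde\omega-\omega_0)$ is tight. Since $\mathrm{Re}\,(\Gamma'/\Gamma)=(\log|\Gamma|)'$, and since Lemma \ref{peak} is uniform on compact sets,
$$
\mathrm{Re}\,\frac{\Gamma'(\tilde\omega)}{\Gamma(\tilde\omega)}=\ell\sqrt N\,\mathrm{Re}\,\frac{\Phi'(\tilde x)}{\Phi(\tilde x)}=-N\ell^2p(1-p)(\tilde\omega-\omega_0)+O_P\big(\sqrt{N/k}\big).
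$$
By Lemma \ref{firsttwo}, $\cV=\ell^2p(1-p)+O_P(N^{-1/2})$. Therefore
$$
\mathcal C=\omega_0-\tilde\omega+O_P\Big(\frac1N+\frac1{\sqrt{Nk}}\Big)=\omega_0-\tilde\omega+O_P(r).
$$
In particular $\mathcal C=O_P(N^{-1/2})$, while $1/(Nr)\gg N^{-1/2}$. So $\mathcal C^\flat=\mathcal C$ with probability tending to one, and
$$
\tilde p+\frac{\hat a\hat m}{2\pi}\,\mathcal C^\flat=\frac{\hat a\hat m}{2\pi}\big(\omega_0+O_P(r)\big)=\frac{a\bar\gamma}\ell+O_P(r)=p+O_P(r).
$$
Projecting onto $[0,1]$ can only reduce the error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
The upper bound is Theorem \ref{upper} with $\varepsilon=1/4$. For the lower bound, we apply Theorem \ref{lower}-(i) with $\varepsilon=1/4$ to $\mu=1$, $p=1/2$ and $\phi=\one_{[0,1]}$. This parameter and its alternative both belong to $\mathcal H_A$. Suppose that some design and estimator achieve a precision $\rho<(p'-p)/2$. Then the event $\{|\check p-p|\le\rho\}$ has probability at least $3/4$ under the first parameter and at most $1/4$ under the second. This contradicts the bound on the total variation distance.
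\end{proof}

\end{document}
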